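\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\spann}{span}

\begin{document}

\title{A Short Proof of the Exemplar Selection Guarantee in a Union of Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
A useful summary of an unlabeled dataset must represent every class, including the rare ones. You, Li, Robinson and Vidal proved such a guarantee for self-representation based exemplar selection: when the data come from independent subspaces, the exemplars contain a basis of each subspace, and every representation of least $\ell_1$ norm is subspace-preserving. This paper proves their result in three short paragraphs, for the exact model and for farthest first search together. We observe that the basis which certifies feasibility also defines a projection onto each subspace. Applying this projection to a representation gives one identity, from which both conclusions can be read. The proof needs no auxiliary lemma, no theorem on intersections of subspaces, and no count of the exemplars in each subspace. The known clustering and classification guarantees follow directly.
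\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{L}{arge} unlabeled datasets are often handled through a few of their points, called exemplars. These can serve as a dictionary for clustering, or they can be labeled by hand and used to classify the remaining data. Both uses fail if some class is poorly represented, which is a real risk when class sizes are very unequal.

For classes modeled as linear subspaces, You, Li, Robinson and Vidal \cite{You20,You18} proposed to choose exemplars from which every data point can be reconstructed with coefficients of small $\ell_1$ norm. Their main theorem \cite[Theorem~1]{You20} concerns independent subspaces and a budget of exemplars no smaller than the sum of their dimensions. It has two conclusions: an optimal exemplar set contains a basis of every subspace, and optimal representations never use points from a wrong subspace. A companion theorem \cite[Theorem~2]{You20} gives the same conclusions for a greedy algorithm. \emph{In this paper, we obtain both conclusions of both theorems from a single identity.}

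\subsection{Paper contributions}

The proof in \cite{You20} first shows that the exemplars span the data, and then takes two separate routes. One route concludes that a spanning set has enough independent points in each subspace. This rests on a dimension count that is left to the reader, once for each theorem. The other route, Lemma~4 of \cite{You20}, splits a representation into two sums and invokes a textbook theorem to show that the sum over the wrong subspaces vanishes. Our contributions are as follows.

\begin{itemize}
\item We replace both routes by one application of a linear map. The map is defined on a basis that is already needed to prove feasibility, so no result on direct sums has to be proved or cited. The dimension count for each subspace is no longer needed.
\item We prove the result at full strength. It covers every admissible budget, every optimal exemplar set, every run of the greedy algorithm, and every optimal representation. We use only the elementary properties of bases and dimension.
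\item We note that the same map applies to representations with a nonzero residual, where it bounds the coefficients placed on wrong subspaces.
\end{itemize}

The original proof is already elementary. The gain here comes from removing steps, and the tools that remain are standard.

\subsection{Related work}

\myparagraph{Exemplar selection}
The model, the algorithm and the statement of Theorem~\ref{thm:main} are due to \cite{You20,You18}. We also keep their two feasibility ideas: compare an optimal set with a union of bases, and observe that the greedy algorithm leaves the current span whenever it can. Earlier, Elhamifar, Sapiro and Vidal \cite{ESV12} showed that a convex program selects representatives from each subspace. Dyer et al.\ \cite[Section~IV]{Dyer15} selected linearly independent points greedily, and stated that a spanning subset of data from independent subspaces contains enough points from each of them. For subspace preservation they appeal to a separate recovery theory.

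\myparagraph{Subspace-preserving representations}
The idea of deleting the coefficients on wrong subspaces to lower the objective, which is the last step of our proof, is due to Elhamifar and Vidal \cite{EV09}, \cite[Theorem~1]{EV13}. It has been adapted to other objectives and dictionaries in \cite{Liu13,Lu12,Aldroubi17}. The usual justification of the deletion is that a certain vector lies both in one subspace and in the sum of the others. We use a projection instead. Projections associated with a direct sum are textbook material \cite{HK71}, and the block structure of coordinates in a union of bases appears in \cite[Theorem~1]{Lu12} and \cite{Aldroubi17}. What we add is the use of one such basis for the entire argument.

\section{Self-Representation Based Exemplar Selection}

This section recalls the model and the algorithm of \cite{You20}. The dataset $\cX=\{\x_1,\dots,\x_N\}\subseteq\R^D$ consists of unit vectors. As in the theorems being reproved, representations are required to be exact, which is the case $\lambda=\infty$ in the notation of \cite{You20}.

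\subsection{The self-representation cost}

\begin{definition}[Self-representation cost]
For $\cX_0\subseteq\cX$, the cost of a point $\x_j\in\cX$ is
\begin{equation}\label{eq:f}
f(\x_j,\cX_0):=\min_{\bc\in\R^N}\|\bc\|_1
\ \ \text{s.t.}\ \ \x_j=\sum_{i:\x_i\in\cX_0}c_i\x_i,
\end{equation}
with value $\infty$ when no $\bc$ is feasible. The cost of the set $\cX_0$ is $F(\cX_0):=\max_j f(\x_j,\cX_0)$.
\end{definition}

Thus $f(\x_j,\cX_0)$ is finite exactly when $\x_j\in\spann(\cX_0)$. Given a budget $k$, the exemplar selection problem is
\begin{equation}\label{eq:model}
\min_{\cX_0\subseteq\cX,\ |\cX_0|\le k}F(\cX_0).
\end{equation}

\subsection{Farthest First Search (FFS)}

Algorithm~\ref{alg:ffs} is the greedy method for \eqref{eq:model}. We allow any starting point and any rule for breaking ties.

\begin{algorithm}[h]
\caption{Farthest first search \cite{You20}}
\label{alg:ffs}
\begin{algorithmic}[1]
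\REQUIRE Dataset $\cX$ and budget $k$.
\STATE Pick a point of $\cX$ and let $\cX_0$ consist of that point.
\FOR{$t=2,\dots,k$}
\STATE Pick a point $\x_j$ maximizing $f(\x_j,\cX_0)$ and add it to $\cX_0$.
\ENDFOR
\ENSURE $\cX_0$
\end{algorithmic}
\end{algorithm}

\myparagraph{Efficient implementation}
The accelerated version \cite[Algorithm~2]{You20} stores costs from earlier iterations. It recomputes them one at a time until the largest recomputed cost is at least every remaining stored cost, and picks the corresponding point. Costs cannot increase as $\cX_0$ grows, because new exemplars may be given zero coefficients. The chosen point is therefore a maximizer, and this version is an instance of Algorithm~\ref{alg:ffs}.

\section{Theoretical Analysis}

Suppose that $\cX\subseteq\cS_1\cup\dots\cup\cS_n$, where each $\cS_\ell$ is a subspace of dimension $d_\ell$ that is spanned by $\cX\cap\cS_\ell$. Write
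\[
\cV:=\cS_1+\dots+\cS_n,\qquad r:=d_1+\dots+d_n.
\]
Section~\ref{sec:geometry} explains the idea, Section~\ref{sec:main} contains the whole proof, and Section~\ref{sec:lambda} considers inexact representations.

\subsection{Geometric interpretation}\label{sec:geometry}

In suitable coordinates, independent subspaces occupy disjoint blocks. Looking only at the block of $\cS_\ell$ is a projection, in general an oblique one, which leaves each data point either unchanged or equal to zero. It therefore turns any representation of a point of $\cS_\ell$ into a representation by exemplars in $\cS_\ell$. The existence of the new representation shows that $\cS_\ell$ has enough exemplars. Its norm shows that the other exemplars could only have added cost.

\subsection{Exemplars from independent subspaces}\label{sec:main}

\begin{assumption}[Independence]\label{asm}
$\dim\cV=r$.
\end{assumption}

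\begin{definition}[Subspace-preserving representation]
A representation $\bc$ of $\x_j\in\cS_\ell$ is \emph{subspace-preserving} if $c_i=0$ whenever $\x_i\notin\cS_\ell$.
\end{definition}

The following statement combines Theorems~1 and~2 of \cite{You20}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asm} hold and let $k\ge r$. If $\cX_0$ is any solution of \eqref{eq:model} or any output of Algorithm~\ref{alg:ffs}, then
\begin{enumerate}
\item[(i)] $\cX_0$ contains $d_\ell$ linearly independent points of $\cS_\ell$ for every $\ell$;
\item[(ii)] for every $\x_j\in\cX$, problem \eqref{eq:f} is feasible and all of its optimal solutions are subspace-preserving.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose a basis of each $\cS_\ell$ among the data points. Together these $r$ vectors span the $r$-dimensional space $\cV$, so they form a basis $\cB$ of $\cV$.

We first check that \eqref{eq:f} is always feasible. For a solution of \eqref{eq:model}, $|\cB|\le k$ gives $F(\cX_0)\le F(\cB)<\infty$. For Algorithm~\ref{alg:ffs}, a data point outside $\spann(\cX_0)$ would have had infinite cost throughout the run, forcing every pick to lie outside the span of the earlier picks. That point and the $k$ picks would then be more than $r$ independent vectors in $\cV$, which is impossible.

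Now fix $\ell$, and let $P:\cV\to\cV$ be the linear map that fixes the chosen basis of $\cS_\ell$ and sends the rest of $\cB$ to zero. It is the identity on $\cS_\ell$ and is zero on $\cS_m$ for $m\ne\ell$. For any $\x_j\in\cS_\ell$ and any feasible $\bc$, applying $P$ to the constraint in \eqref{eq:f} gives
\begin{equation}\label{eq:key}
\x_j=\sum_{i:\x_i\in\cX_0\cap\cS_\ell}c_i\x_i.
\end{equation}
Since these points $\x_j$ span $\cS_\ell$, so does $\cX_0\cap\cS_\ell$, which proves (i). By \eqref{eq:key}, $\bc$ also remains feasible when all entries absent from that sum are set to zero. This strictly lowers $\|\bc\|_1$ unless they are zero already, which proves (ii).
\end{proof}

The number of data points in each subspace plays no role, so the guarantee holds under any degree of imbalance. The bound on the budget is sharp, since fewer than $r$ points cannot span $\cV$.

\subsection{Effect of a finite regularization parameter}\label{sec:lambda}

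In applications, \cite{You20} replaces the constraint in \eqref{eq:f} by a penalty with weight $\lambda$:
\begin{equation}\label{eq:lasso}
\min_{\bc\in\R^N}\|\bc\|_1+\tfrac{\lambda}{2}\|\be\|_2^2,
\quad \be:=\x_j-\sum_{i:\x_i\in\cX_0}c_i\x_i.
\end{equation}
Theorem~\ref{thm:main} makes no claim about this problem, but the map $P$ still gives information on it.

\begin{proposition}
Let Assumption~\ref{asm} hold, and let $\lambda>0$, $\cX_0\subseteq\cX$ and $\x_j\in\cS_\ell$. With $P$ as in the preceding proof, every solution $\bc$ of \eqref{eq:lasso} satisfies
\[
\sum_{i:\x_i\notin\cX_0\cap\cS_\ell}|c_i|
\le\tfrac{\lambda}{2}\bigl(\|P\be\|_2^2-\|\be\|_2^2\bigr).
\]
\end{proposition}

\begin{proof}
Setting the entries on the left to zero lowers $\|\bc\|_1$ by the left-hand side and changes the residual from $\be$ to $P\be$. Since $\bc$ is optimal, the objective cannot decrease.
\end{proof}

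If the subspaces are mutually orthogonal, then $P$ is an orthogonal projection and the right-hand side is at most zero. Solutions are then subspace-preserving for every $\lambda$. This is a known phenomenon; compare \cite[Theorem~3]{Lu12}.

\section{Application to Subspace Clustering and Classification}

We now recover Theorems~4 and~5 of \cite{You20} by the deductions given there. In the setting of Theorem~\ref{thm:main}, let $\bc_j=(c_{1j},\dots,c_{Nj})$ be an optimal solution of \eqref{eq:f} for $\x_j$. Each data point belongs to only one subspace, since $P$ cannot both fix and annihilate a nonzero vector.

\subsection{Subspace clustering}

The clustering method of \cite{You20} builds a nearest neighbor graph in which $\x_i$ and $\x_j$ can be joined only if $\langle\bc_i,\bc_j\rangle>0$.

\begin{corollary}
No edge of this graph joins points from different subspaces.
\end{corollary}

\begin{proof}
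For such points, $\bc_i$ and $\bc_j$ have disjoint supports by Theorem~\ref{thm:main}(ii), so their inner product is zero.
\end{proof}

\subsection{Subspace classification}

Given the labels of the exemplars, the classifier used in \cite{You20} assigns $\x_j$ to the class $m$ that minimizes
\[
\Bigl\|\x_j-\sum_{i:\x_i\in\cX_0\cap\cS_m}c_{ij}\x_i\Bigr\|_2 .
\]

\begin{corollary}
Every data point receives its correct label.
\end{corollary}

\begin{proof}
Let $\x_j\in\cS_\ell$. For $m=\ell$ the norm is $0$ by \eqref{eq:key}. For $m\ne\ell$ the coefficients in the sum vanish by Theorem~\ref{thm:main}(ii), so the norm is $1$.
\end{proof}

\section{Conclusion}

We gave a short proof of the guarantee of You, Li, Robinson and Vidal for exemplar selection in a union of independent subspaces. One basis of data points serves both as a competitor in the selection problem and as the coordinate system that defines a projection. The projected constraint then shows that every subspace is fully represented and that optimal representations stay in their own subspace.

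\begin{thebibliography}{10}

\bibitem{You20}
C.~You, C.~Li, D.~P. Robinson, and R.~Vidal, ``Self-representation based unsupervised exemplar selection in a union of subspaces,'' arXiv:2006.04246, 2020.

\bibitem{You18}
C.~You, C.~Li, D.~P. Robinson, and R.~Vidal, ``Scalable exemplar-based subspace clustering on class-imbalanced data,'' in \emph{European Conference on Computer Vision}, 2018, pp.~67--83.

\bibitem{ESV12}
E.~Elhamifar, G.~Sapiro, and R.~Vidal, ``See all by looking at a few: Sparse modeling for finding representative objects,'' in \emph{IEEE Conference on Computer Vision and Pattern Recognition}, 2012.

\bibitem{Dyer15}
E.~L. Dyer, T.~A. Goldstein, R.~Patel, K.~P. K\"ording, and R.~G. Baraniuk, ``Self-expressive decompositions for matrix approximation and clustering,'' arXiv:1505.00824, 2015.

\bibitem{EV09}
E.~Elhamifar and R.~Vidal, ``Sparse subspace clustering,'' in \emph{IEEE Conference on Computer Vision and Pattern Recognition}, 2009, pp.~2790--2797.

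\bibitem{EV13}
E.~Elhamifar and R.~Vidal, ``Sparse subspace clustering: Algorithm, theory, and applications,'' \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 2013, arXiv:1203.1005.

\bibitem{Liu13}
G.~Liu, Z.~Lin, S.~Yan, J.~Sun, Y.~Yu, and Y.~Ma, ``Robust recovery of subspace structures by low-rank representation,'' \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 2013, arXiv:1010.2955.

\bibitem{Lu12}
C.-Y. Lu, H.~Min, Z.-Q. Zhao, L.~Zhu, D.-S. Huang, and S.~Yan, ``Robust and efficient subspace segmentation via least squares regression,'' in \emph{European Conference on Computer Vision}, 2012, arXiv:1404.6736.

\bibitem{Aldroubi17}
A.~Aldroubi, K.~Hamm, A.~B. Koku, and A.~Sekmen, ``CUR decompositions, similarity matrices, and subspace clustering,'' arXiv:1711.04178, 2017.

\bibitem{HK71}
K.~Hoffman and R.~Kunze, \emph{Linear Algebra}, 2nd~ed. Prentice-Hall, 1971.

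\end{thebibliography}

\end{document}
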